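# LONG PROJECTION STEPS IN A MULTI-STEP VISCOSITY METHOD FOR SYSTEMS OF VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finitely many variational inequalities in a Hilbert space, with $\mu_j$-inverse strongly monotone operators $A_j$ and a common solution. We study the multi-step method that averages the identity with the mappings $P_{C_j}(I-\lambda_jA_j)$. For constant weights and steps $\lambda_j\ge2\mu_j$, we give a necessary and sufficient condition for convergence on every such system. The convergence is weak without a viscosity term and strong with one. The region contains parameters for which the iteration mapping is not even quasi-nonexpansive. With suitable weights, one step may be arbitrarily long, but no two steps may exceed $4\mu_j$. We also give sufficient conditions for variable and vanishing weights.

*2020 Mathematics Subject Classification.* 47J20, 47J25, 47H09, 65K15.

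*Key words and phrases.* System of variational inequalities, viscosity approximation, inverse strongly monotone mapping, projection, step size.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto it. A mapping $A:C\to H$ is $\mu$-inverse strongly monotone, with $\mu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\quad\forall x,y\in C.$$
For $j=1,\dots,N$, let $C_j\subset C$ be nonempty, closed and convex, and let $A_j:C\to H$ be $\mu_j$-inverse strongly monotone. We seek $x^*\in\bigcap_jC_j$ such that
$$\langle A_jx^*,y-x^*\rangle\ge0,\quad\forall y\in C_j,\quad j=1,\dots,N.\tag{1.1}$$
This common solution problem was studied by Censor, Gibali, Reich and Sabach [5]. Its solution set $\Omega$ is always assumed nonempty. For any steps $\lambda_j>0$, it is the common fixed point set of the mappings
$$S_j=P_{C_j}(I-\lambda_jA_j):C\to C.\tag{1.2}$$
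The mapping $S_j$ is nonexpansive if $\lambda_j\le2\mu_j$; see [14].

Building on Moudafi's viscosity method [10] and on the multi-step scheme of Marino, Muglia and Yao [9], Ceng, Petruşel and Yao [4] introduced the scheme
$$\begin{cases}y_{n,0}=T_{r_n}x_n,\\ y_{n,j}=\beta_{n,j}S_jy_{n,0}+(1-\beta_{n,j})y_{n,j-1},\quad j=1,\dots,N,\\ y_n=\alpha_nf(y_{n,N})+(1-\alpha_n)TP_C(I-\gamma_nA)y_{n,N},\\ x_{n+1}=(1-\beta_n)y_n+\beta_nTP_C(I-\gamma_nA)y_n.\end{cases}\tag{1.3}$$
Here $f$ is a contraction, $T$ is nonexpansive, $A$ is inverse strongly monotone, and $T_r$ is the resolvent of an equilibrium problem. They proved strong convergence for nonexpansive $S_j$. In [4, Theorems 4.1 and 4.2] they applied this result to $S_j=P_C(I-\lambda A_j)$ with an *arbitrary* $\lambda>0$. These mappings need not be nonexpansive, and Proposition 4.4 below shows that [4, Theorem 4.1] needs a restriction on $\lambda$.

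This raises a question: which long steps can the multi-step averaging tolerate? We take the outer mappings in (1.3) to be the identity. For constant coefficients, the multi-step part then applies the mapping
$$U=I+\sum_{j=1}^Nw_j(S_j-I),\qquad w_j>0,\quad\sum_jw_j<1.\tag{1.4}$$
Given $g=(g_1,\dots,g_N)\in[1,\infty)^N$, we call (1.1)–(1.2) a *system of type $g$* if
$$\lambda_j\le2g_j\mu_j,\quad j=1,\dots,N.$$

The best general condition known to us follows from the extension of the forward-backward step range to $\lambda_j<4\mu_j$. See Giselsson [7] and the calculus of conically averaged mappings of Bartz, Dao and Phan [2].

**Theorem 1.1** (cf. [2, 7]). *Suppose that $g_j<2$ for all $j$ and $\sum_jw_j/(2-g_j)<1$. Then, for every system of type $g$, the mapping $U$ is averaged and its iterates converge weakly to a point of $\Omega$.*

More is known for a single inequality. If $N=1$ and $A_1$ is the gradient of a convex function, Salzo [13] obtained convergence under the condition $w_1\lambda_1<2\mu_1$, using descent of that function. Abbas and Attouch [1] discuss the role of the step restriction in continuous time. For $N\ge2$ that descent argument is unavailable, even for gradients.

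In this paper we prove that the iterates of $U$ converge weakly to a point of $\Omega$, for every system of type $g$, **if and only if**
$$\sum_{j=1}^Nw_jg_j<1\tag{1.5}$$
and one of the following holds:

- **(B1)** $g_j\le2$ for all $j$;
- **(B2)** $g_k>2$ for one index $k$, $g_j<2$ for $j\ne k$, and $\displaystyle\sum_{j\ne k}\frac{w_j}{2-g_j}\le\frac{w_k}{g_k-2}$.

The same conditions characterize strong convergence of the viscosity version (Theorem 3.8). Theorem 3.5 gives sufficient conditions for variable weights. In Section 4 we derive a modified scheme that converges for arbitrary steps.

The proof attaches an auxiliary running average to each inequality and builds a Lyapunov function on the enlarged space. Its gap terms are related to Fukushima's regularized gap function [6], which has been combined with a squared distance in the study of projection dynamics for one inequality [15]. The running averages were suggested by the multipliers of Zames and Falb [17]; see also [8]. No result from these four papers is used.

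## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Recall that $s=P_Kx$ if and only if $s\in K$ and $\langle x-s,y-s\rangle\le0$ for all $y\in K$. The facts in the first lemma are known, and we include their short proofs.

**Lemma 2.1.** *For a system of type $g$, the following hold.*

(i) *$\Omega$ is closed and convex.*

(ii) *If $x,x'\in C$ and $d=(S_jx-x)-(S_jx'-x')$, then $2\langle d,x-x'\rangle\le-(2-g_j)\|d\|^2$.*

(iii) *If $x_n\rightharpoonup\bar x$ and $S_jx_n-x_n\to0$ for all $j$, then $\bar x\in\Omega$.*

*Proof.* By Minty's lemma, $x\in C_j$ solves the $j$th inequality if and only if $\langle A_jy,y-x\rangle\ge0$ for all $y\in C_j$. This gives (i).

For (ii), put $u=x-x'$ and $a=\lambda_j(A_jx-A_jx')$. The projection inequalities give $\langle d+a,u+d\rangle\le0$. Since $2\langle a,u\rangle\ge\|a\|^2/g_j$,
$$2\langle d,u\rangle\le-2\|d\|^2-2\langle a,d\rangle-\|a\|^2/g_j\le(g_j-2)\|d\|^2.$$

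For (iii), put $s_n=S_jx_n$, so that $s_n\rightharpoonup\bar x\in C_j$. For $y\in C_j$, the projection inequality and the Lipschitz continuity of $A_j$ give $\liminf_n\langle A_js_n,y-s_n\rangle\ge0$. By monotonicity $\langle A_jy,y-\bar x\rangle\ge0$, and Minty's lemma applies. □

By (ii), $S_j$ is nonexpansive when $g_j=1$. Conversely, every nonexpansive $S:C\to C$ has the form (1.2) with $g_j=1$: take $C_j=C$, $A_j=I-S$, $\mu_j=1/2$ and $\lambda_j=1$.

We call a finite family $(w_j,g_j)$ with $w_j>0$ *balanced* if
$$\sum_jw_j(2-g_j)t_j^2\ge0\quad\text{whenever }t_j\in\mathbf R\text{ and }\sum_jw_jt_j=0.\tag{2.1}$$
It is *strictly balanced* if the inequality is strict for $t\ne0$. Both properties are unchanged when all $w_j$ are multiplied by the same positive number.

Taking coordinates in an orthonormal basis, (2.1) extends to vectors $t_j\in H$, with $\|t_j\|^2$ in place of $t_j^2$. In the strict case the sum dominates a fixed positive multiple of $\sum_j\|t_j\|^2$.

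**Lemma 2.2.** *A family is balanced if and only if* (B1) *or* (B2) *holds.*

*Proof.* The claim is clear under (B1) and for $N=1$. Let $N\ge2$ and $g_k>2$. With $\kappa_j=(2-g_j)/w_j$ and $u_j=w_jt_j$, condition (2.1) says that $\sum\kappa_ju_j^2\ge0$ whenever $\sum u_j=0$. Vectors supported on $\{j,k\}$ show that $\kappa_j>0$ is necessary for $j\ne k$. In that case the minimum for $u_k=1$ is
$$\kappa_k+\Big(\sum_{j\ne k}\kappa_j^{-1}\Big)^{-1},$$
which is nonnegative exactly under (B2). □

**Lemma 2.3** ([16]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nt_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup t_n\le0$. Then $a_n\to0$.*

**Lemma 2.4** ([11]). *Suppose that $\lim\|x_n-p\|$ exists for every $p\in\Omega$ and that all weak cluster points of $\{x_n\}$ lie in $\Omega$. Then $\{x_n\}$ converges weakly to a point of $\Omega$.*

## 3. Main results

Fix a system of type $g$, a $\rho$-contraction $f:C\to C$ and $x_0\in C$. We study the scheme
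$$\begin{cases}y_{n,0}=x_n,\\ y_{n,j}=\beta_{n,j}S_jx_n+(1-\beta_{n,j})y_{n,j-1},\quad j=1,\dots,N,\\ x_{n+1}=\alpha_nf(y_{n,N})+(1-\alpha_n)y_{n,N},\end{cases}\tag{3.1}$$
where $\alpha_n\in[0,1]$ and $\beta_{n,j}\in(0,1)$. Expanding the recursion gives
$$y_{n,N}=x_n+\sum_{j=1}^Nw_{n,j}(S_jx_n-x_n),\qquad w_{n,j}=\beta_{n,j}\prod_{k>j}(1-\beta_{n,k}).$$
Every family of positive weights with sum less than one arises in this way. We denote by $x^*$ the unique fixed point of $P_\Omega f$.

For Lemmas 3.1–3.4, fix a nonempty set $J\subset\{1,\dots,N\}$ and a balanced family $(\omega_j,g_j)_{j\in J}$ with
$$\omega_j>0,\qquad\sum_{j\in J}\omega_jg_j=1.$$
In these lemmas all sums run over $J$. Put $\bar g=\max_jg_j$ and $Q(e)=\sum\omega_j(2-g_j)\|e_j\|^2$.

A *state* is a tuple $X=(x,(z_j)_{j\in J})$ with $x\in C$ and $z_j\in C_j$. To a state we attach the vectors
$$s_j=S_jx,\qquad d_j=s_j-x,\qquad a_j=\lambda_jA_jx,\qquad b_j=-d_j-a_j,$$
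$$\xi=\sum\omega_jd_j,\qquad e_j=d_j-g_j\xi,\qquad m_j=z_j+\frac{s_j-z_j}{g_j},\qquad r_j=a_j+g_j(m_j-x),$$
and the *velocity* $V=(\xi,(m_j-z_j)_{j\in J})$. Then $\sum\omega_je_j=0$, $m_j\in C_j$, and
$$\langle b_j,y-s_j\rangle\le0,\quad\forall y\in C_j.\tag{3.2}$$
On $H\times H^J$ we use the positive semidefinite form
$$\langle X,X'\rangle_*=\langle x,x'\rangle+\sum\omega_j(g_j-1)^2\langle z_j-x,z_j'-x'\rangle$$
and its seminorm $\|\cdot\|_*$.

**Lemma 3.1.** *Let $\Delta$ denote the difference of the quantities attached to two states. Then*
$$2\langle\Delta X,\Delta V\rangle_*+\|\Delta V\|_*^2+Q(\Delta e)+\sum\frac{\omega_j}{g_j}\|\Delta r_j\|^2\le-2\sum\omega_j\langle\Delta b_j,\Delta m_j\rangle.$$

*Proof.* We omit $\Delta$, so every letter denotes a difference. Put $u_j=z_j-x$, $v_j=m_j-z_j-\xi$ and $\eta_j=m_j-x$. The definitions give
$$g_j\eta_j-d_j=(g_j-1)u_j,\qquad e_j=u_j+g_jv_j.$$
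Since $b_j=-d_j-a_j$ and $2\langle a_j,x\rangle\ge\|a_j\|^2/g_j$, we have
$$\begin{aligned}2\langle x,\xi\rangle+2\sum\omega_j\langle b_j,m_j\rangle&=-2\sum\omega_j\big(\langle a_j,x\rangle+\langle d_j+a_j,\eta_j\rangle\big)\\&\le-\sum\frac{\omega_j}{g_j}\big(\|a_j\|^2+2\langle d_j+a_j,g_j\eta_j\rangle\big)\\&=-\sum\frac{\omega_j}{g_j}\big(\|r_j\|^2+\|d_j\|^2-(g_j-1)^2\|u_j\|^2\big).\end{aligned}$$
Substitute the identities
$$\sum\frac{\omega_j}{g_j}\|d_j\|^2=\|\xi\|^2+\sum\frac{\omega_j}{g_j}\|e_j\|^2,\qquad\|u_j\|^2=\|e_j\|^2-2g_j\langle u_j,v_j\rangle-g_j^2\|v_j\|^2.$$
As $1-(g_j-1)^2=g_j(2-g_j)$, the last line of the estimate equals
$$-\sum\frac{\omega_j}{g_j}\|r_j\|^2-\|\xi\|^2-Q(e)-\sum\omega_j(g_j-1)^2\big(2\langle u_j,v_j\rangle+g_j\|v_j\|^2\big).$$
The claim follows because $g_j\ge1$. □

Now let $\{x_n\}$ be any sequence in $C$, and let $0<h_n\le1-\delta$ for some $\delta>0$. Choose $z_{0,j}\in C_j$ and define the running averages
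$$z_{n+1,j}=z_{n,j}+\frac{h_n}{g_j}(S_jx_n-z_{n,j})\in C_j.$$
They are used only in the analysis. Quantities attached to $X_n=(x_n,(z_{n,j}))$ carry the index $n$. Define $\varepsilon_n$ by
$$x_{n+1}=x_n+h_n\xi_n+\varepsilon_n.\tag{3.3}$$
Then $X_{n+1}=X_n+h_nV_n+Z_n$, where $Z_n=(\varepsilon_n,0,\dots,0)$. Finally, put
$$c_j=\frac{g_j-1}{g_j^2},\qquad E_{n,j}=\langle b_{n,j},s_{n,j}-z_{n,j}\rangle,$$
$$E_n=2\sum\omega_jc_jE_{n,j},\qquad G_n=\|V_n\|_*^2+E_n.$$
By (3.2), $E_{n,j}\ge0$. The letter $K$ will denote constants independent of $n$.

**Lemma 3.2.** *For every $n$,*
$$\Gamma_n:=G_n-G_{n+1}+\frac{2\|Z_n\|_*^2}{\delta h_n}\ \ge\ \frac{\delta}{2h_n}\|V_{n+1}-V_n\|_*^2+\frac{h_n}{\bar g}E_{n+1}.$$

*Proof.* Fix $j$. We drop indices and mark time $n+1$ by a superscript $+$. By (3.2),
$$B:=\langle b^+,s^+-s\rangle\ge0,\qquad F:=\langle b^+,s^+-z\rangle\ge0,\qquad\langle b,s^+-s\rangle\le0.$$
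We have $m^+-m=(s^+-s)/g+hc(s-z)$ and $1/g-hc\ge h/g^2$. Hence
$$\langle b^+-b,m^+-m\rangle\ge\frac Bg+hc(F-B-E_{n,j})\ge h\Big(\frac B{g^2}+cF-cE_{n,j}\Big).$$
On the other hand, $E_{n+1,j}=(h/g)B+(1-h/g)F$. Since
$$c\Big(1+\frac hg\Big)\frac hg\le\frac{g^2-1}{g^4}\le\frac1{g^2},\qquad\Big(1+\frac hg\Big)\Big(1-\frac hg\Big)\le1,$$
we obtain
$$\langle b^+-b,m^+-m\rangle\ge hc\big[(1+h/g)E_{n+1,j}-E_{n,j}\big].$$

Multiply by $2\omega_j$, sum, and apply Lemma 3.1 to $X_{n+1}$ and $X_n$. The term $Q(\Delta e)$ is nonnegative because the family is balanced. With $Y=V_{n+1}-V_n$, this gives
$$2\langle h_nV_n+Z_n,Y\rangle_*+\|Y\|_*^2\le-h_n\big[(1+h_n/\bar g)E_{n+1}-E_n\big].$$
Divide by $h_n$ and use $\|V_{n+1}\|_*^2-\|V_n\|_*^2=2\langle V_n,Y\rangle_*+\|Y\|_*^2$. Then
$$G_{n+1}-G_n\le-\frac\delta{h_n}\|Y\|_*^2-\frac{h_n}{\bar g}E_{n+1}+\frac2{h_n}\|Z_n\|_*\|Y\|_*.$$
Young's inequality completes the proof. □

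Fix $p\in\Omega$, let $\mathbf p=(p,p,\dots,p)$, and put
$$D_n=\|V_n\|_*^2+Q(e_n)+\sum\frac{\omega_j}{g_j}\|r_{n,j}-\lambda_jA_jp\|^2,$$
$$\pi_n=\sum\big(\|d_{n,j}\|+(g_j-1)\|z_{n,j}-x_n\|\big).$$
All three terms of $D_n$ are nonnegative.

**Lemma 3.3.** *There is $L>0$ such that $\Phi_n=\|X_n-\mathbf p\|_*^2+LG_n$ satisfies*
$$\Phi_{n+1}\le\Phi_n-\frac\delta2h_n(D_n+E_n)+2\langle x_n-p,\varepsilon_n\rangle+K\pi_n\|\varepsilon_n\|+\frac K{h_n}\|\varepsilon_n\|^2\tag{3.4}$$
*and*
$$0\le\Phi_n-\|x_n-p\|^2\le K(\pi_n^2+D_n+E_n).\tag{3.5}$$

*Proof.* At the state $\mathbf p$ we have $V=0$, $e=0$, $s_j=m_j=p$ and $r_j=-b_j=\lambda_jA_jp$. By (1.1) and (3.2),
$$\langle b_{n,j}+\lambda_jA_jp,m_{n,j}-p\rangle\ge\langle b_{n,j},m_{n,j}-s_{n,j}\rangle=-g_jc_jE_{n,j}.$$
Thus Lemma 3.1 gives $2\langle X_n-\mathbf p,V_n\rangle_*\le-D_n+\bar gE_n$. Also,
$$\|h_nV_n+Z_n\|_*^2\le(1-\tfrac34\delta)h_nD_n+K\|\varepsilon_n\|^2.$$
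Consequently,
$$\|X_{n+1}-\mathbf p\|_*^2\le\|X_n-\mathbf p\|_*^2-\tfrac34\delta h_nD_n+\bar gh_nE_n+2\langle X_n-\mathbf p,Z_n\rangle_*+K\|\varepsilon_n\|^2.\tag{3.6}$$

It remains to absorb $E_n$. With $Y=V_{n+1}-V_n$ and any $\tau>0$,
$$\begin{aligned}E_n&=E_{n+1}+G_n-G_{n+1}+2\langle V_n,Y\rangle_*+\|Y\|_*^2\\&\le E_{n+1}+\Gamma_n+\tau D_n+(1+1/\tau)\|Y\|_*^2.\end{aligned}$$
Take $\tau=\delta/(4\bar g+4)$. By Lemma 3.2 there is $L$, depending only on $\delta$ and $\bar g$, such that
$$(\bar g+1)h_nE_n\le\tfrac14\delta h_nD_n+L\Gamma_n.$$
Insert this in (3.6), and use $\|Z_n\|_*\le K\|\varepsilon_n\|$ and
$$\langle X_n-\mathbf p,Z_n\rangle_*\le\langle x_n-p,\varepsilon_n\rangle+K\pi_n\|\varepsilon_n\|.$$
This proves (3.4). Estimate (3.5) follows from the definitions, since $G_n\le D_n+E_n$. □

**Lemma 3.4.** *We have $\pi_n^2\le K\big(D_n+\sqrt{D_n}\,\|x_n-p\|\big)$. If the family is strictly balanced, then $\pi_n^2\le KD_n$.*

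*Proof.* We drop $n$. From $\|V\|_*^2\le D$ we get
$$\|\xi\|\le\sqrt D,\qquad(g_j-1)\|s_j-z_j\|\le K\sqrt D.$$
Since $z_j-x=d_j-(s_j-z_j)$, it suffices to estimate the $d_j$. In the strict case, use $d_j=e_j+g_j\xi$ and $\sum\|e_j\|^2\le KQ(e)$.

In general, put $\hat a_j=\lambda_j(A_jx-A_jp)$. Then
$$r_j-\lambda_jA_jp=\hat a_j+g_jd_j-(g_j-1)(s_j-z_j),$$
so $\|\hat a_j+g_jd_j\|\le K\sqrt D$. As $\sum\omega_jd_j=\xi$, it follows that $\|\sum\omega_j\hat a_j/g_j\|\le K\sqrt D$. Inverse strong monotonicity now yields
$$\sum\frac{\omega_j}{2g_j^2}\|\hat a_j\|^2\le\Big\langle\sum\frac{\omega_j}{g_j}\hat a_j,\,x-p\Big\rangle\le K\sqrt D\,\|x-p\|.$$
Together with $\|d_j\|\le\|\hat a_j\|+K\sqrt D$, this proves the claim. □

We return to scheme (3.1).

**Theorem 3.5.** *Put $\theta_n=\sum_{j=1}^Ng_jw_{n,j}$. Suppose that*
$$\limsup_n\theta_n<1,\qquad\sum_n\alpha_n=\infty,\qquad\frac{\alpha_n}{w_{n,j}}\to0\quad(j=1,\dots,N),$$
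*and that one of the following holds:*

(W1) *the ratios $w_{n,j}/\theta_n=\omega_j$ do not depend on $n$, and $(\omega_j,g_j)_{j=1}^N$ is balanced;*

(W2) *$w_{n,j}/\theta_n\to\omega_j$ for each $j$, the subfamily with $\omega_j>0$ is strictly balanced, and $g_j<2$ whenever $\omega_j=0$.*

*Then the sequence $\{x_n\}$ defined by* (3.1) *converges strongly to $x^*$.*

*Proof.* Let $p=x^*$ and $J=\{j:\omega_j>0\}$, so that $\sum_{j\in J}\omega_jg_j=1$. Put
$$h_n=\min_{j\in J}\frac{w_{n,j}}{\omega_j},\qquad\nu_{n,j}=w_{n,j}-h_n\omega_j\ge0.$$
Then $h_n\le\theta_n$, $h_n/\theta_n\to1$, $\nu_{n,j}=o(h_n)$ and $\alpha_n=o(h_n)$. After discarding finitely many terms, $h_n\le1-\delta$ for some $\delta>0$.

Write $d_{n,j}=S_jx_n-x_n$ for all $j$. Equation (3.3) holds with $\varepsilon_n=\varepsilon_n'+\varepsilon_n''$, where
$$\varepsilon_n'=\sum_{j=1}^N\nu_{n,j}d_{n,j},\qquad\varepsilon_n''=\alpha_n\big(f(y_{n,N})-y_{n,N}\big).$$
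Set
$$\Psi_n=h_n(D_n+E_n)+\sum_{j\notin J}w_{n,j}\|d_{n,j}\|^2.$$

*Step 1: the term $\varepsilon_n'$.* Under (W1), $\varepsilon_n'=0$ and $J=\{1,\dots,N\}$. Under (W2), Lemma 3.4 gives $h_n\pi_n^2\le K\Psi_n$. By the Cauchy–Schwarz inequality,
$$\|\varepsilon_n'\|^2\le\Big(\sum_j\nu_{n,j}\Big)\sum_j\nu_{n,j}\|d_{n,j}\|^2\le o(1)h_n\Psi_n.$$
Hence $\pi_n\|\varepsilon_n'\|\le o(1)\Psi_n$. Moreover, since $\nu_{n,j}\ge0$, Lemma 2.1(ii) gives
$$2\langle x_n-p,\varepsilon_n'\rangle\le-\sum_{j\notin J}(2-g_j)w_{n,j}\|d_{n,j}\|^2+o(1)\Psi_n.$$
In both cases, (3.4) yields $\kappa>0$ such that, for large $n$,
$$\Phi_{n+1}\le\Phi_n-2\kappa\Psi_n+2\langle x_n-p,\varepsilon_n''\rangle+K\pi_n\|\varepsilon_n''\|+\frac K{h_n}\|\varepsilon_n''\|^2.\tag{3.7}$$

*Step 2: the term $\varepsilon_n''$.* Put $R_n=1+\|x_n-p\|$ and $\hat\pi_n=\pi_n+\sum_{j\notin J}\|d_{n,j}\|$. The $S_j$ are Lipschitz and fix $p$, so $\|\varepsilon_n''\|\le K\alpha_nR_n$. Since $\|y_{n,N}-x_n\|\le\hat\pi_n$,
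$$\langle x_n-p,\varepsilon_n''\rangle\le\alpha_n\big[-(1-\rho)\|x_n-p\|^2+\langle f(p)-p,x_n-p\rangle+2\hat\pi_nR_n\big].$$
The assumptions on $\alpha_n$ give
$$\alpha_n\Big(D_n+E_n+\sum_{j\notin J}\|d_{n,j}\|^2\Big)\le o(1)\Psi_n.$$
By Lemma 3.4, therefore,
$$\alpha_n\hat\pi_n^2\le o(1)(\Psi_n+\alpha_nR_n^2).\tag{3.8}$$
A bound of the same form follows for $\alpha_n\hat\pi_nR_n$. Insert these estimates in (3.7), and use (3.5) and $R_n^2\le2+2\Phi_n$. For large $n$ we obtain
$$\Phi_{n+1}\le\big(1-(1-\rho)\alpha_n\big)\Phi_n-\kappa\Psi_n+\alpha_n\big(2\langle f(p)-p,x_n-p\rangle+o(1)\big).\tag{3.9}$$

*Step 3: convergence.* We have $2\langle f(p)-p,x_n-p\rangle\le\frac{1-\rho}2\Phi_n+K$. So (3.9) shows that $\{\Phi_n\}$, and hence $\{x_n\}$, is bounded. Define
$$t_n=2\langle f(p)-p,x_n-p\rangle-\kappa\Psi_n/\alpha_n$$
if $\alpha_n>0$, and $t_n=0$ otherwise.

Suppose that $t_n\ge t>0$ along a subsequence. Along it $\Psi_n/\alpha_n$ is bounded, so $\hat\pi_n\to0$ by (3.8). By Lemma 2.1(iii), a further subsequence of $\{x_n\}$ converges weakly to some $\bar x\in\Omega$. Then $2\langle f(p)-p,\bar x-p\rangle\ge t$, which contradicts $p=P_\Omega f(p)$.

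Thus $\limsup t_n\le0$. Lemma 2.3 applied to (3.9) gives $\Phi_n\to0$, and so $x_n\to p$. □

**Remark 3.6.** Let $N=2$ and
$$\beta_{n,1}=(n+2)^{-1/4},\qquad\beta_{n,2}=(n+2)^{-1/3},\qquad\alpha_n=(n+2)^{-1/2}.$$
Theorem 3.5 applies, with $J=\{1\}$, for every $\lambda_1>0$ and every $\lambda_2\in(0,4\mu_2)$.

The next lemma shows what goes wrong without balance.

**Lemma 3.7.** *Suppose that $(w_j,g_j)_{j=1}^N$ is not balanced. Then there is a system of type $g$ in $\mathbf R^3$ for which $U$ has a fixed point outside $\Omega$. All the sets $C_j$ can be taken equal to one polyhedral cone $C$, and the $A_j$ can be taken to be gradients of convex quadratic functions.*

*Proof.* Necessarily $N\ge2$. Choose $t$ violating (2.1). After a small perturbation within the hyperplane $\sum w_jt_j=0$, the $t_j$ are distinct. Put
$$\tau_j=\big(t_j,\eta(t_j^2-\bar t\,)\big)\in\mathbf R^2,\qquad\bar t=\frac{\sum w_jt_j^2}{\sum w_j}.$$
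Then $\sum w_j\tau_j=0$, and $\sum w_j(g_j-2)\|\tau_j\|^2>0$ for small $\eta>0$. Hence there are numbers $\sigma_j$ with
$$\sigma_j<\tfrac12(g_j-2)\|\tau_j\|^2,\qquad\sum w_j\sigma_j=0.$$
For large $R$, put $R_j=R+\sigma_j/R$ and define, in $\mathbf R\times\mathbf R^2$,
$$\bar x=(R,0),\quad s_j=(R_j,\tau_j),\quad b_j=(g_j-1)\big(-\|\tau_j\|^2/R_j,\ \tau_j\big),\quad a_j=\bar x-s_j-b_j.\tag{3.10}$$
We have $\langle b_j,s_j\rangle=0$. As $R\to\infty$,
$$\langle a_j,\bar x\rangle-\frac{\|a_j\|^2}{2g_j}\to\tfrac12(g_j-2)\|\tau_j\|^2-\sigma_j>0.$$
Thus, for large $R$, the symmetric linear operator
$$L_jx=\frac{\langle a_j,x\rangle}{\langle a_j,\bar x\rangle}\,a_j\tag{3.11}$$
is $1/(2g_j)$-inverse strongly monotone, and $L_j\bar x=a_j$.

Let $C$ be the convex cone generated by $s_1,\dots,s_N$. It contains $\bar x$, because $\sum w_j(s_j-\bar x)=0$. The $\tau_j$ are distinct points of a parabola, so there are $\ell_j\in\mathbf R^2$ with $\langle\ell_j,\tau_k-\tau_j\rangle<0$ for $k\ne j$. Put $n_j=(-\langle\ell_j,\tau_j\rangle/R_j,\ \ell_j)$. For large $R$,
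$$\langle n_j,s_j\rangle=0,\qquad\langle n_j,s_k\rangle<0\quad(k\ne j).$$
Fix such an $R$, and choose $\Lambda>0$ so large that $\langle b_j+\Lambda n_j,s_k\rangle\le0$ for all $j,k$. Then $b_j+\Lambda n_j$ is normal to $C$ at $s_j$.

Take $\lambda_j=1$ and $A_jx=L_jx-\Lambda n_j$. Since $\langle n_j,y\rangle\le0$ on $C$, we have $0\in\Omega$. Moreover,
$$S_j\bar x=P_C(s_j+b_j+\Lambda n_j)=s_j.$$
Therefore $U\bar x=\bar x$. Some $\tau_j$ is nonzero, so $\bar x\notin\Omega$. □

**Theorem 3.8.** *Let $g_j\ge1$, and let $w_{n,j}=w_j$ be constant weights as in* (1.4). *The following are equivalent.*

(i) *For every system of type $g$, in every Hilbert space, and every $x_0\in C$, the sequence $\{U^nx_0\}$ converges weakly to a point of $\Omega$.*

(ii) *For every such system and $x_0$, every contraction $f$, and every $\{\alpha_n\}\subset[0,1]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, scheme* (3.1) *converges strongly to $x^*$.*

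(iii) *$\sum_jw_jg_j<1$, and* (B1) *or* (B2) *holds.*

*Under these conditions, $\|U^{n+1}x_0-U^nx_0\|=o(n^{-1/2})$.*

*Proof.* Put $\theta=\sum w_jg_j$ and assume (iii). Then (ii) follows from Lemma 2.2 and Theorem 3.5.

To prove (i), apply Lemmas 3.2–3.4 with $x_n=U^nx_0$, $\omega_j=w_j/\theta$, $h_n=\theta$ and $\varepsilon_n=0$. For every $p\in\Omega$, (3.4) shows that $\{\Phi_n\}$ is nonincreasing and that $\sum(D_n+E_n)<\infty$. Hence $\{x_n\}$ is bounded, and $\pi_n\to0$ by Lemma 3.4. By (3.5), $\lim\|x_n-p\|$ exists. Lemmas 2.1(iii) and 2.4 give (i).

The sequence $\{G_n\}$ is summable, and it is nonincreasing by Lemma 3.2. Therefore $\|x_{n+1}-x_n\|^2\le G_n=o(1/n)$.

Conversely, suppose that the family is not balanced. Take the system of Lemma 3.7, $x_0=\bar x$ and $f\equiv\bar x$. Both sequences are constantly $\bar x\notin\Omega$, so (i) and (ii) fail.

If $\theta\ge1$, take $H=C=C_j=\mathbf R$ and $\lambda_jA_jx=2g_jx/\theta$. Then $\Omega=\{0\}$ and $U=-I$, so (i) fails. With $x_0=1$, $f\equiv-1$, $\alpha_n=1/(n+1)$ for even $n$ and $\alpha_n=0$ for odd $n$, scheme (3.1) gives $x_n=(-1)^n$. So (ii) fails too. □

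**Remark 3.9.** We compare these results with earlier work.

(a) For $1<g_j<2$ we have $g_j<1/(2-g_j)$. So Theorem 3.8 improves Theorem 1.1 already for steps between $2\mu_j$ and $4\mu_j$. Theorem 1.1 says nothing when some $g_j\ge2$.

(b) The set $\mathrm{Fix}(U)$ does not change when the weights are scaled. Hence $\mathrm{Fix}(U)=\Omega$ for all systems of type $g$ if and only if the family is balanced. This is the exact extension to the mappings (1.2) of Bruck's lemma [3] on convex combinations of nonexpansive mappings.

(c) A step $\lambda_j<2\mu_j$ is covered by taking $g_j=1$. We do not claim that the resulting condition is necessary for that smaller class of mappings. For variable weights, we claim only sufficiency.

## 4. Applications

We first take a common step, as in [4, Section 4].

**Theorem 4.1.** *Consider* (3.1) *with constant weights. Let $q\ge1$ of the mappings have the form $P_C(I-\lambda A_j)$, with $\mu$-inverse strongly monotone $A_j$ and $\lambda\ge2\mu$, and let $W$ be their total weight. Let the remaining mappings be nonexpansive, with total weight $W_0\ge0$. Then the convergence statements* (i) *and* (ii) *of Theorem 3.8 hold for all such data if and only if*
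$$\lambda W<2\mu(1-W_0)\qquad\text{and}\qquad\begin{cases}(\lambda-4\mu)W_0\le2\mu W,&q=1,\\ \lambda\le4\mu,&q\ge2.\end{cases}$$

*Proof.* Apply Theorem 3.8 with $g_j=\lambda/(2\mu)$ for the first group and $g_j=1$ for the second. The counterexamples in its proof have $C_j=C$, and their operators can be rescaled to match $\lambda$ and $\mu$. □

For example, let $q\ge2$ and $W_0=0$. At $\lambda=4\mu$, every total weight $W<1/2$ is admissible. For $\lambda>4\mu$, no constant weights are.

Arbitrary steps can nevertheless be used. In Pierra's product space [12], the whole system becomes one variational inequality together with one projection, and (B2) then applies.

**Theorem 4.2.** *Let $\lambda_1,\dots,\lambda_N>0$ be arbitrary, and put $\bar g=\max\{1,\max_j\lambda_j/(2\mu_j)\}$. Choose $w,w_0>0$ with*
$$\bar gw+w_0<1,\qquad(\bar g-2)w_0\le w,$$
*for instance $w=1/(2\bar g)$ and $w_0=w^2$. Let $\{\alpha_n\}\subset[0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Starting from $x_{0,j}\in C$, define*
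$$\begin{cases}y_{n,j}=(1-w-w_0)x_{n,j}+wS_jx_{n,j}+\dfrac{w_0}N\displaystyle\sum_{k=1}^Nx_{n,k},\\ x_{n+1,j}=\alpha_nf(y_{n,j})+(1-\alpha_n)y_{n,j},\quad j=1,\dots,N.\end{cases}$$
*Then $x_{n,j}\to x^*$ strongly for every $j$.*

*Proof.* On $C^N\subset H^N$, consider a system of two inequalities. The first has the set $\prod_jC_j$, step one, and the operator $(x_j)\mapsto(\lambda_jA_jx_j)$, which is $1/(2\bar g)$-inverse strongly monotone. The second has the diagonal of $C^N$ as its set, and the zero operator. On $C^N$, the projection onto this diagonal replaces each component by the mean.

This system has type $(\bar g,1)$, and its solution set is the diagonal copy of $\Omega$. The weights $(w,w_0)$ satisfy condition (iii) of Theorem 3.8. Apply that theorem with the contraction $(x_j)\mapsto(f(x_j))$. □

**Remark 4.3.** Nonexpansive self-mappings of $C$ may be included among the $S_j$. Thus Theorems 4.1 and 4.2 also cover common fixed point constraints and, through the resolvent $T_r$ with fixed $r$, the equilibrium constraint of [4].

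Finally, it matters that these mappings are placed inside the average. Composition with an outer nonexpansive mapping can destroy the enlarged range.

**Proposition 4.4.** *In* (1.3), *let $S_j=P_C(I-\lambda A_j)$ with $\mu$-inverse strongly monotone $A_j$. Let the $\beta_{n,j}$ be independent of $n$, with total weight $W=\sum_jw_j$. If $\lambda>(4-2W)\mu$, then there are data in $\mathbf R^2$, having a common solution, for which $\{x_n\}$ is constantly equal to a point outside $\Omega$.*

*Proof.* Put $g=\lambda/(2\mu)>2-W>1$. Use (3.10) and (3.11) in $\mathbf R\times\mathbf R$, for a single index, with $\tau=1$ and $\sigma=-W/2<(g-2)/2$. For large $R$, this gives vectors $\bar x,s,b$ and a $1/(2g)$-inverse strongly monotone linear operator $L$ with $\bar x-L\bar x=s+b$.

Let $C=\{y:\langle b,y\rangle\le0\}$ and $A_j=L/\lambda$ for all $j$. Then $\bar x\in C$ and $S_j\bar x=s\ne\bar x$. Moreover,
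$$\|U\bar x\|^2=(R+W\sigma/R)^2+W^2>R^2=\|\bar x\|^2.\tag{4.1}$$
Take the equilibrium bifunctions and the operator $A$ to be zero, and put
$$f\equiv\bar x,\qquad Tx=\frac{\min\{\|x\|,R\}}R\,\bar x.$$
The mapping $T:C\to C$ is nonexpansive, fixes $0$ and $\bar x$, and sends $U\bar x$ to $\bar x$. Hence $0$ is a common solution, while (1.3) started at $\bar x$ stays there. □

**Remark 4.5.** The additional hierarchical steps in [4, (4.4)] leave $\bar x$ fixed if their mappings $\tilde S_i$ are the identity. So this example applies to [4, Theorem 4.1].

Inequality (4.1) also shows that $U$ need not be quasi-nonexpansive when $g_j=g>2-W$ for all $j$. Theorem 3.8 still gives convergence of (3.1) for these parameters whenever $g\le2$ and $Wg<1$.
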